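\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\spvc}{\textsf{split-VC}}
\newcommand{\capa}{\textsf{cap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Split VC Dimension Characterizes One-Layer Transformers on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozachinskiy et al.\ (2025) showed that large split VC dimension prevents a function from being computed by a small one-layer softmax Transformer, even with infinite precision. We prove that, on average, there is no other obstacle. Under any product distribution, every function of split VC dimension $v$ is computed with error $\varepsilon$ by a one-layer, one-head Transformer with logarithmic precision and embedding dimension $\mathrm{poly}(v,1/\varepsilon)$. This dimension depends neither on the input length nor on the alphabet. On uniformly random bits it improves to $\mathrm{poly}(v,\log(1/\varepsilon))$. Together with a sharpened lower bound, this characterizes one-layer Transformers up to a polynomial, when the output MLP is charged for its depth and for the logarithm of its size. We show that both this way of charging and the presence of error are necessary. It follows that, on product distributions, unlimited precision gives one layer at most a polynomial advantage, whatever the task. The proof rests on a structure theorem of independent interest: a function that can be compressed across every split of its input is close to a function of polynomially many rounded sums.
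\end{abstract}

\section{Introduction}

\paragraph{When is one layer of attention enough?}
Several tasks are known to be out of reach of a small one-layer Transformer, among them function composition \cite{peng}, Match3 \cite{sanford} and the composition of binary relations \cite{source}. These results motivated stronger mechanisms, such as third-order attention \cite{sanford}, Strassen attention \cite{source} and poly-attention \cite{poly}. To know when such a mechanism is needed, we would like a property of the task itself that decides whether standard attention suffices.

\paragraph{Lower bounds from splitting the input}
The usual arguments divide the positions into two sets and show that attention passes little information between them \cite{sanford,peng,bhatt}. Kozachinskiy et al.~\cite{source} made this idea independent of precision. They regard one part of the input as a point and the other part as a hypothesis, and define the \emph{split VC dimension} $\spvc(f)$ as the largest VC dimension that arises in this way. They prove that a one-layer Transformer computing $f$ in an auxiliary token has size $\spvc(f)^{\Omega(1)}$. The measure has since been studied for deeper Transformers \cite{dooley}. To our knowledge, it has only been used as an obstruction, and no construction of a Transformer from a bound on it was known.

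\paragraph{From splits to sums}
A converse has to bridge a wide gap. Small split VC dimension means that each set of positions has a short approximate summary \cite{haussler,knr}. These summaries are arbitrary functions, chosen separately for each set. An attention head, in contrast, can only add up contributions of individual tokens.

Earlier results that pass from summaries to sums need additional hypotheses. Szegedy~\cite{szegedy} showed that functions with \emph{constant} deterministic communication complexity under all splits are computed by programs over commutative monoids. This hypothesis already excludes majority, whose split VC dimension is $1$. Feldman et al.~\cite{mud} treat symmetric functions, and obtain a merge operation that need not be addition. The equivalences between streaming or communication and linear sketching \cite{lnw,kmy,hly} assume that the input is given as a sum of updates in an abelian group. In our setting no group is given, and the function has no symmetry.

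\paragraph{Our contributions}
Call the \emph{capacity} of a one-layer Transformer the maximum of its embedding dimension, its number of heads, the depth of its output MLP, and the logarithm of the number of neurons in that MLP.

\begin{itemize}
\item \textbf{We prove a converse to the split VC lower bound.}

\noindent\textit{\textbf{Main Theorem.} Let $f\colon\Sigma^n\to\{0,1\}$ have split VC dimension $v$, and let $\mu$ be a product distribution. Some one-layer standard-attention Transformer with one head, embedding dimension $\mathrm{poly}(v,1/\varepsilon)$ and capacity $\mathrm{poly}(v,1/\varepsilon)+O(\log n)$ computes $f$ with error at most $\varepsilon$ under $\mu$. For uniformly random bits, $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$.}

\item \textbf{We obtain a characterization.} We strengthen the lower bound of \cite{source} from size to capacity. Hence, under a product distribution, a task is solvable with capacity $n^{o(1)}$ and vanishing error \emph{if and only if} it is at vanishing distance from a function of split VC dimension $n^{o(1)}$.

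\item \textbf{We determine what long arithmetic can do on average.} It was shown in \cite{source} that unlimited precision does not help one layer on several specific tasks. For exact computation, precision can matter \cite{precision}. We show that under a product distribution \emph{every} one-layer Transformer over the reals is approximated by one with logarithmic precision and polynomially related capacity.

\item \textbf{We show that the form of the theorem is forced.} For exact computation the converse fails already at split VC dimension $2$. The output MLP must sometimes be exponentially large in $v$. On uniformly random bits, our dependence on $v$ and on $\log(1/\varepsilon)$ is optimal up to a polynomial.
\end{itemize}

\paragraph{Paper organization}
Section~\ref{sec:prel} fixes the model and lists the results that we quote. Section~\ref{sec:main} states the structure theorem and derives the Main Theorem and its consequences from it. Sections~\ref{sec:char} and~\ref{sec:lin} prove the structure theorem. Section~\ref{sec:tight} contains the examples that show optimality, and Section~\ref{sec:future} discusses what remains open.

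\section{Preliminaries}\label{sec:prel}

We write $[n]=\{1,\dots,n\}$ and $\bar A=[n]\setminus A$. Alphabets and probability spaces are finite, and entropies are in nats.

\paragraph{Transformers}
We use the model of \cite{source}. A word $\sigma_1\ldots\sigma_n$ is turned into vectors $z_i=\mathrm{enc}(i,\sigma_i)\in\R^d$ by an arbitrary positional encoding, and a fixed vector $z_{n+1}$ represents the auxiliary token. Each of $H$ heads has its own matrices $W^q,W^k,W^v$ and returns
\begin{equation}\label{eq:head}
\frac{\sum_{i\le n+1}a_i\,W^vz_i}{\sum_{i\le n+1}a_i},\qquad a_i=\exp\bigl(\langle W^qz_{n+1},W^kz_i\rangle/\sqrt d\bigr).
\end{equation}
The results are concatenated, multiplied by a matrix $W_O$, added to $z_{n+1}$, and passed to a ReLU network with $L$ layers and $N$ neurons, counting the output. The Transformer $T$ answers $1$ if the output of the network is positive, and $0$ otherwise. Arithmetic is exact. We put
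\[
\capa(T)=\max\{d,\,H,\,L,\,\log_2N\}.
\]

\begin{definition}[\cite{source}]
For $f\colon\Sigma^n\to\{0,1\}$, the number $\spvc(f)$ is the maximum, over $A\subseteq[n]$, of the VC dimension of the family $\{f(x,\cdot):x\in\Sigma^A\}$ of Boolean functions on $\Sigma^{\bar A}$.
\end{definition}

\paragraph{Probability}
The input $X=(X_1,\dots,X_n)$ has independent coordinates and law $\mu=\mu_1\times\dots\times\mu_n$. We ignore symbols of probability zero. Norms of scalar or vector functions are $L^2$ norms unless indicated otherwise. If $\psi$ is a function and $x\in\Sigma^A$, then $\psi_x$ is the function obtained by fixing $X_A=x$. Thus $\E_x\|\psi_x\|^2=\|\psi\|^2$. A \emph{$q$-random} subset contains each element independently with probability $q$.

We use the following known facts.
\begin{enumerate}
\item[(F1)] Under any probability measure, a Boolean family of VC dimension at most $v$ has a subfamily of size at most $e(v+1)(2e/\gamma)^v$ such that every member disagrees with some member of the subfamily with probability at most $\gamma$ \cite{haussler}.
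\item[(F2)] Any $m\ge P$ real polynomials of degree at most $H$ in $P$ variables have at most $(8eHm/P)^P$ sign vectors in $\{-,0,+\}^m$. A Boolean family with $P$ real parameters that is evaluated by $t$ arithmetic operations and comparisons has VC dimension $O(Pt)$ \cite{gj}.
\item[(F3)] For probability vectors $P,P'$, the number $\|\sqrt P-\sqrt{P'}\|_2^2$ is at most $\KL(P\|P')$ and at most $\|P-P'\|_1$.
\item[(F4)] Commuting orthogonal projections satisfy $\|\psi-P_1\cdots P_t\psi\|^2\le\sum_j\|\psi-P_j\psi\|^2$.
\item[(F5)] Given at most $e^\kappa$ points of a Euclidean space, with $\kappa\ge1$, there is a random linear map $G$ into $\R^{O(\kappa)}$ that satisfies $\E\|Gz\|^2=\|z\|^2$ for all $z$ and, with probability at least $1/2$, preserves all distances between the points within a factor $2$ \cite{jl}.
\item[(F6)] A density matrix $\rho$ is a positive semidefinite matrix of trace $1$. Its entropy $\Ent(\rho)=-\tr\rho\ln\rho$ lies between $0$ and $\ln\operatorname{rank}\rho$. If $\rho=\E_b\rho_b$ is an average of density matrices, then $\Ent(\rho)-\E_b\Ent(\rho_b)\ge\frac12\E_b\|\rho_b-\rho\|_1^2$, where $\|\cdot\|_1$ is the trace norm. This is the quantum Pinsker inequality \cite{watrous}, averaged over $b$.
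\item[(F7)] Suppose that all nonzero probabilities $\mu_i(\sigma)$ are at least $\lambda$. Let $g=\sum_{I\subseteq[n]}g^{=I}$ be the orthogonal (Efron--Stein) decomposition of a real function of $X$. If $a>2$ and $m\ge a/\lambda$, then $\|g\|_a^2\le\sum_Im^{|I|}\|g^{=I}\|_2^2$. This follows from the general hypercontractivity theorem \cite[Chapter 10]{odonnell}.
\end{enumerate}

We also need a standard convexity property of mutual information.

\begin{lemma}\label{lem:convex}
Let $W\subseteq[n]$, let $Y$ be independent of $X_W$, and let $V=V(X_W,Y)$ take at most $e^\kappa$ values. Put $h(q)=\E_R\,I(V;X_R\mid Y)$, where $R$ is a $q$-random subset of $W$. Then $h$ is nondecreasing and convex, $h(0)=0$, $h(1)\le\kappa$, and
\[
(1-q)\,h'(q)=\E_R\sum_{i\in W\setminus R}I(V;X_i\mid X_R,Y).
\]
\end{lemma}
\begin{proof}
Differentiating the polynomial $h$ gives $h'(q)=\sum_{i\in W}\E_R\,I(V;X_i\mid X_{R\setminus\{i\}},Y)$, which implies the formula. By independence, the $i$-th information equals $I(V,X_{R\setminus\{i\}},Y;X_i)$. This is nonnegative and nondecreasing in $R$. Hence $h'$ is nonnegative and nondecreasing.
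\end{proof}

\section{Capabilities of Transformers via Split-VC dimension}\label{sec:main}

We connect splits with attention through two notions. The first describes what a head can easily compute.

\begin{definition}
A \emph{counter of resolution $Q$} is a function
\[
S(x)=\Bigl\lfloor\frac{\bigl(\sum_is_i(x_i)\bigr)\bmod Qn_0}{n_0}\Bigr\rfloor\in\{0,\dots,Q-1\},
\]
where $n_0\in[n]$ and $s_i\colon\Sigma\to\{0,\dots,Qn_0-1\}$. A \emph{sketch of size $r$} is a tuple of at most $r$ counters, each of resolution at most $r$.
\end{definition}

Counters approximate sums modulo $1$. Given $\theta_i\colon\Sigma\to[0,1)$, take $n_0=n$ and $s_i=\lfloor Qn\theta_i\rfloor$. Then, for every $x$,
\begin{equation}\label{eq:round}
S(x)/Q\ \text{ is within }2/Q\text{ of }\ \textstyle\sum_i\theta_i(x_i)\ \text{ in }\R/\Z.
\end{equation}

The second notion describes what small split VC dimension provides. It allows side information $U$, a random variable independent of $X$.

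\begin{definition}
A function $F(X,U)\in\{-1,1\}$ is \emph{$(k,\delta)$-compressible} if for every $A\subseteq[n]$ there are a message $M_A(X_A)$ with at most $e^k$ values and a $\pm1$-valued function $F^A$ of $(M_A(X_A),X_{\bar A},U)$ such that $\|F-F^A\|\le\delta$.
\end{definition}

\begin{theorem}[Structure theorem]\label{thm:structure}
There is an absolute constant $C\ge1$ with the following property. Let $k\ge1$, $0<\eta\le1/2$ and $\delta\le(\eta/k)^C$. For every $(k,\delta)$-compressible $F$ there is a sketch $S$ of size at most $(k/\eta)^C$ such that
\[
\bigl\|F-\E[F\mid S(X),U]\bigr\|\le C\eta .
\]
\end{theorem}

\paragraph{Example.}
Let $n$ be odd and $s_i(x_i)=x_i\in\{0,1\}$. Parity is the counter with $Q=2$ and $n_0=1$. Majority is the counter with $Q=2$ and $n_0=(n+1)/2$. On uniform inputs, erasing a small fraction of the bits destroys all information about parity and very little about majority. The proof of Theorem~\ref{thm:structure} follows this distinction. Section~\ref{sec:char} finds counters that repair the damage done by a small erasure. Section~\ref{sec:lin} finds counters that capture the information that survives it.

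\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $f\colon\Sigma^n\to\{0,1\}$ satisfy $\spvc(f)\le v$, where $v\ge1$. Let $\mu$ be a product distribution, let $\lambda$ be the smallest nonzero value of $\mu_i(\sigma)$, and let $0<\varepsilon\le1/2$. Put
\[
K=v\cdot\min\Bigl\{\frac1\varepsilon,\ \frac{\log_2(2/\varepsilon)}{\lambda}\Bigr\}.
\]
Then $f$ agrees with a function of a sketch of size $K^{O(1)}$ with probability at least $1-\varepsilon$. This function is computed by a one-layer Transformer with
\[
H=1,\qquad d\le K^{O(1)},\qquad L=4,\qquad N\le n^2\,2^{K^{O(1)}}.
\]
Its attention is uniform, and its parameters and MLP activations are integers of $O(\log(nK))$ bits.
\end{theorem}

\begin{proof}
For $x,x'\in\Sigma^A$, let $\dist_A(x,x')=\Pr[f(x,X_{\bar A})\ne f(x',X_{\bar A})]$. We first show that a small sketch usually locates $x$ very accurately in this distance.

\begin{lemma}\label{lem:locate}
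For all $A\subseteq[n]$, integers $t\ge2$ and $0<\gamma\le1/2$, there is a map $x\mapsto\hat x$ on $\Sigma^A$ that depends only on a sketch of $x$ of size $(v\log_2t/\gamma)^{O(1)}$ and satisfies $\Pr_x[\dist_A(x,\hat x)>1/t]\le\gamma$.
\end{lemma}
\begin{proof}
We magnify distances by random parities, as in \cite{kor}. Let $U$ consist of independent copies $Y_1,\dots,Y_t$ of $X_{\bar A}$ and independent uniform bits $b_1,\dots,b_t$. For $x\in\Sigma^A$, put $F(x,U)=(-1)^{\sum_jb_jf(x,Y_j)}$. Then
\[
\|F_x-F_{x'}\|^2=2\bigl(1-(1-\dist_A(x,x'))^t\bigr).
\]
This is at most $2t\,\dist_A(x,x')$, and it exceeds $1$ when $\dist_A(x,x')>1/t$.

Let $B\subseteq A$. By (F1), we can replace $x_B$ by a representative within $\dist_B$-distance $\delta^2/(2t)$, using at most $e^k$ representatives, where $k=O(v\log(t/\delta))$. On average, this replacement moves $x$ by at most $\delta^2/(2t)$ in $\dist_A$. So $F$ is $(k,\delta)$-compressible as a function on the positions $A$.

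Put $\eta=\sqrt\gamma/(2C)$, $K_0=v\log_2t/\eta\ge2$ and $\delta=K_0^{-C'}$. Then $k/\eta=O(C'K_0^3)$, so $\delta\le(\eta/k)^C$ if the constant $C'$ is large enough. Let $S$ be the sketch given by Theorem~\ref{thm:structure}, and let $\tilde F=\E[F\mid S,U]$. Choose $\hat x$, as a function of $S(x)$, to minimize $\|F_{\hat x}-\tilde F_x\|$. Then $\|F_{\hat x}-F_x\|\le2\|\tilde F_x-F_x\|$. By Markov's inequality, the left side exceeds $1$ with probability at most $4C^2\eta^2=\gamma$.
\end{proof}

\paragraph{The bound in terms of $1/\varepsilon$}
Apply the lemma with $A=[n]$, $t=2$ and $\gamma=\varepsilon$, and output $f(\hat x)$.

\paragraph{The bound in terms of $\log(1/\varepsilon)$}
Put
\[
a=\lceil\log_2(16/\varepsilon)\rceil,\qquad m=\lceil a/\lambda\rceil,\qquad t=\lceil64m/\varepsilon\rceil,\qquad\gamma=(16m)^{-2}.
\]
Apply the lemma to every $A$. Call $x\in\Sigma^A$ \emph{bad} if $\dist_A(x,\hat x)>1/t$, and \emph{good} otherwise. For $w\in\Sigma^n$, let $\beta_A(w)$ be the indicator that $w_A$ is bad. Let $g=\E_A\beta_A$, where $A$ is $(1/m)$-random.

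Since $\beta_A^{=I}=0$ unless $I\subseteq A$, the Cauchy--Schwarz inequality gives $\|g^{=I}\|^2\le m^{-|I|}\,\E_A\|\beta_A^{=I}\|^2$. By (F7), we get $\|g\|_a^2\le\E_A\|\beta_A\|^2\le\gamma$. Hence
\begin{equation}\label{eq:rare}
\Pr[g(X)>1/(8m)]\le2^{-a}\le\varepsilon/16.
\end{equation}

A \emph{trial} on input $w$ distributes the positions independently and uniformly among $m$ blocks. For each block, with content $x$, it computes $\hat x$. It then samples $x'$ from $\mu$ on that block, conditioned on $x'$ being good and on $\widehat{x'}=\hat x$. If there is no such word, it takes a fixed default $x'$. Finally it evaluates $f$ on the word formed by all the $x'$. A trial accesses $w$ only through $m$ sketches.

An \emph{ideal} trial does the same, except that it keeps $x'=x$ whenever $x$ is bad. Run it on $w\sim\mu$ and fix the blocks. The pairs $(x,x')$ of different blocks are independent, each $x'$ has the same law as $x$, and $x'$ is always within distance $2/t$ of $x$. Replacing one block at a time, we see that the ideal trial errs with probability at most $2m/t\le\varepsilon/32$. So, outside a set of inputs of measure $\varepsilon/4$, it errs with probability at most $1/8$.

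On input $w$, the two trials differ with probability at most $m\,g(w)$. By \eqref{eq:rare}, outside a set of measure $\varepsilon/4+\varepsilon/16$, the actual trial errs with probability at most $1/4$. The majority of $O(\log(2/\varepsilon))$ independent trials therefore has total error at most $\varepsilon$. We fix all random choices so that this remains true. The sketches used have total size $(v\log_2(2/\varepsilon)/\lambda)^{O(1)}$.

\paragraph{The Transformer}
It remains to compute an arbitrary Boolean function of a sketch $(S_1,\dots,S_r)$ of size $r$. Let $d=r$, and let the $j$-th coordinate of $\mathrm{enc}(i,\sigma)$ be the value $s_i(\sigma)$ of the $j$-th counter. Set $z_{n+1}=0$, $W^q=W^k=0$, $W^v=(n+1)I$ and $W_O=I$. The MLP then receives the sums $y_1,\dots,y_r\in\{0,\dots,rn^2\}$ on which the counters are based.

Its first layer computes $\mathrm{ReLU}(y_j-c)$ for all $j$ and all integers $0\le c\le rn^2$. Each $S_j$ is a linear combination of these values with integer coefficients of magnitude at most $2r$. The second layer computes $\mathrm{ReLU}(\pm(S_j-c))$ for $0\le c<r$. The third computes $\mathrm{ReLU}(1-\sum_j|S_j-c_j|)$ for every accepted tuple $(c_1,\dots,c_r)$. The output is the sum of the third layer. This uses $O(r^2n^2)+r^r$ neurons.
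\end{proof}

\subsection{A matching lower bound}

The lower bound of \cite{source} charges the MLP for all its parameters. Combining its decomposition of attention with the layer-by-layer counting of \cite{bmm} gives a bound in terms of capacity.

\begin{theorem}\label{thm:lower}
If a one-layer Transformer $T$ computes $f$, then $\spvc(f)=O(dHL\log(2HN))$. In particular, $\spvc(f)=O(\capa(T)^4)$.
\end{theorem}
\begin{proof}
Suppose that the functions $f(x,\cdot)$, for $x\in\Sigma^A$, shatter $m$ words of $\Sigma^{\bar A}$. The word $x$ affects the output only through its contributions to the numerators and denominators in \eqref{eq:head}. These form a vector $\xi$ of $P=H(d+1)$ real numbers. We may assume that $m\ge P$.

Fix, on all $m$ words, the signs of all pre-activations in the layers before a given layer. Each pre-activation in the given layer is then an affine function of the outputs of the heads. After multiplication by the positive product of the $H$ denominators, it becomes a polynomial of degree at most $H$ in $\xi$. By (F2), the signs in this layer can be completed in at most $(8eHNm/P)^P$ ways.

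Thus $2^m\le(8eHNm/P)^{PL}$, that is, $m/P\le L\log_2(8eHN\,m/P)$. Since $L\le N$, this gives $m/P=O(L\log(2HN))$.
\end{proof}

\subsection{Four applications}

Fix a product distribution $\mu$ and $0<\varepsilon\le1/2$. Let $v_\varepsilon(f)$ be the least split VC dimension of a function that differs from $f$ with probability at most $\varepsilon$. Let $c_\varepsilon(f)$ be the least capacity of a one-layer Transformer that computes $f$ with error at most $\varepsilon$.

\begin{corollary}[Characterization]
For every $f$,
\[
v_\varepsilon(f)=O\bigl(c_\varepsilon(f)^4\bigr)\qquad\text{and}\qquad c_{2\varepsilon}(f)\le\Bigl(\frac{v_\varepsilon(f)+1}{\varepsilon}\Bigr)^{O(1)}+O(\log n).
\]
For uniformly random bits, $c_{2\varepsilon}(f)\le\bigl(v_\varepsilon(f)+\log_2(2n/\varepsilon)\bigr)^{O(1)}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} to a Transformer attaining $c_\varepsilon(f)$, and Theorem~\ref{thm:main} to a function attaining $v_\varepsilon(f)$.
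\end{proof}

So whenever a task is hard on average for one standard layer, and needs more depth or a stronger attention mechanism, the split VC method can certify this.

\begin{corollary}[Removing long arithmetic]
Every one-layer Transformer of capacity $c$, with arbitrary real parameters, agrees with probability at least $1-\varepsilon$ with a one-head, uniform-attention Transformer of capacity $(c/\varepsilon)^{O(1)}+O(\log n)$ whose parameters are integers of $O(\log(nc/\varepsilon))$ bits.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} and then Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Dependent inputs]
Let $f\colon\{0,1\}^n\to\{0,1\}$ and $t\ge0$. A single one-layer Transformer of capacity $(\spvc(f)+t+\log_2(2n/\varepsilon))^{O(1)}$ computes $f$ with error at most $\varepsilon$ under every distribution that gives each word probability at most $2^{t-n}$.
\end{corollary}
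\begin{proof}
Use Theorem~\ref{thm:main} with the uniform distribution and error $\varepsilon2^{-t}$.
\end{proof}

The last application is an average-case counterpart of Szegedy's theorem, with polynomial bounds. It covers any $f$ that can be computed, in every order of the positions, by a randomized streaming algorithm or recurrent model with $k$ bits of memory.

\begin{corollary}[Communication and sketching]
Suppose that, under every split, $f$ has a bounded-error randomized one-way protocol with $k\ge1$ bits. Then $f$ agrees with a function of a sketch of size $(k/\varepsilon)^{O(1)}$ with probability at least $1-\varepsilon$.
\end{corollary}
\begin{proof}
Randomized one-way complexity is at least a constant times the VC dimension of the sender's family of functions \cite{knr}. So $\spvc(f)=O(k)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Characters -- Repairing a small erasure}\label{sec:char}

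We now begin the proof of Theorem~\ref{thm:structure}. Let $F$ be $(k,\delta)$-compressible with $\delta\le\eta^2$, and put
\[
\ell=\lceil k/\eta^4\rceil+2,\qquad p=\frac{\eta^4}{\ell^2k},\qquad r_0=\lceil k/\eta^4\rceil,\qquad Q_0=\lceil1/\eta\rceil.
\]

We work in the complex Hilbert space $L^2(X_1)\otimes\dots\otimes L^2(X_n)\otimes L^2(U)$. An operator on some of the factors is extended by the identity on the others. For a unit vector $\psi$, the \emph{reduced density matrix} $\rho_A(\psi)$ is defined by $\tr(O\rho_A(\psi))=\langle\psi,O\psi\rangle$ for all operators $O$ on $L^2(X_A)$. By the singular value decomposition, the squared distance from $\psi$ to the rank-one tensors across $A$ and the remaining factors equals $1-\lambda_{\max}(\rho_A)$. Also, $\lambda_{\max}(\rho_A)^2\le\tr\rho_A^2\le\lambda_{\max}(\rho_A)$.

We will need to glue factorizations on small random sets into a single global one. The next lemma is a biased version of the product test of Harrow and Montanaro \cite{hm}. Its first step adapts the induction of Soleimanifar and Wright \cite{sw}.

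\begin{lemma}\label{lem:product}
Let $\psi$ be a unit vector, let $D$ be a $p$-random subset of $W\subseteq[n]$, and let $\beta=\E_D[1-\tr\rho_D(\psi)^2]$. There are unit vectors $\varphi_i\in L^2(X_i)$, for $i\in W$, such that the projections $P_D=\prod_{i\in D}\varphi_i\varphi_i^*$ satisfy $\E_D\|\psi-P_D\psi\|^2\le48\beta$.
\end{lemma}
\begin{proof}
We may assume that $\beta\le1/48$. On two copies of the space, let $\Pi_i$ project onto the vectors that are invariant under exchanging the two copies of $L^2(X_i)$. Let $\Pi_D=\prod_{i\in D}\Pi_i$. Exchanging all the factors in $D$ has expectation $\tr\rho_D^2$ in the vector $\psi\otimes\psi$. In particular,
\[
\|(I-\Pi_i)(\psi\otimes\psi)\|^2=(1-\tr\rho_i^2)/2.
\]

Put $a(\psi,D)=\|\Pi_D(\psi\otimes\psi)\|^2$. Let $b(\psi,D)$ be the maximum of $\|P_D\psi\|^2$ over all choices of the $\varphi_i$. We claim that
\begin{equation}\label{eq:test}
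1-a(\psi,D)\ge\bigl(1-b(\psi,D)^2\bigr)/4.
\end{equation}
This is clear for $D=\emptyset$. Otherwise, take $i\in D$, and let $\varphi$ be a top eigenvector of $\rho_i$, with eigenvalue $\nu$. Write $\varphi\varphi^*\psi=\sqrt\nu\,\tilde\psi$ and $D'=D\setminus\{i\}$. We have $I-\Pi_D=(I-\Pi_i)+\Pi_i(I-\Pi_{D'})$ and $\Pi_i\succeq\varphi\varphi^*\otimes\varphi\varphi^*$. By induction,
\[
1-a(\psi,D)\ge\frac{1-\nu}2+\nu^2\,\frac{1-b(\tilde\psi,D')^2}4\ge\frac{1-\nu^2b(\tilde\psi,D')^2}4.
\]
Since $b(\psi,D)\ge\nu\,b(\tilde\psi,D')$, this proves \eqref{eq:test}.

The $\Pi_i$ commute. So there is a random set $J\subseteq W$ that takes the value $J_0$ with probability $\|\Pi_{W\setminus J_0}\prod_{i\in J_0}(I-\Pi_i)(\psi\otimes\psi)\|^2$. Then $\tr\rho_D^2=\E_J(-1)^{|J\cap D|}$. As $p\le1/2$, we obtain
\[
1-\beta=\E(1-2p)^{|J|}\le\E(1-p)^{|J|}=\E_D\,a(\psi,D).
\]
Put $c(D)=\sum_{i\in W\setminus D}\|(I-\Pi_i)\Pi_D(\psi\otimes\psi)\|^2$. The inequality $pj(1-p)^j\le1-(1-p)^j$ gives
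\[
p\,\E_Dc(D)=\E\bigl[p|J|(1-p)^{|J|}\bigr]\le\beta.
\]
Fix $D_0$ with $1-a(\psi,D_0)+p\,c(D_0)\le2\beta$. By \eqref{eq:test}, there is a projection $P$ onto a product of unit vectors on $D_0$ such that $\psi'=P\psi$ satisfies $\|\psi-\psi'\|^2\le8\beta$. In particular, $\|\psi'\|^2\ge1/2$.

Let $\sigma_i=\rho_i(\psi'/\|\psi'\|)$. For $i\in D_0$ this matrix has rank one. Since $P\otimes P\preceq\Pi_{D_0}$,
\[
\sum_{i\in W}(1-\tr\sigma_i^2)\le2c(D_0)/\|\psi'\|^4\le16\beta/p.
\]
Let $\varphi_i$ be a top eigenvector of $\sigma_i$. By (F4), we have $\E_D\|\psi'-P_D\psi'\|^2\le p\sum_i(1-\lambda_{\max}(\sigma_i))\le16\beta$. Therefore $\E_D\|\psi-P_D\psi\|^2\le2\cdot8\beta+2\cdot16\beta=48\beta$.
\end{proof}

\begin{proposition}\label{prop:repair}
The set $[n]$ can be divided into two parts so that the following holds for each part $W$. There are maps $s_i\colon\Sigma\to\Z_{Q_0n}^{r_0}$, for $i\in W$, such that for an independent uniform shift $u\in\Z_{Q_0n}^{r_0}$ the tuple
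\begin{equation}\label{eq:S}
S=\Bigl\lfloor\frac{\bigl(u+\sum_{i\in W}s_i(X_i)\bigr)\bmod Q_0n}{n}\Bigr\rfloor
\end{equation}
satisfies $\E_D\bigl\|F-\E[F\mid S,X_{\bar D},U,u]\bigr\|^2=O(\eta^2)$, where $D$ is a $p$-random subset of $W$.
\end{proposition}

The idea is that a change on the small set $D$ can be imitated on any of many disjoint blocks. Imitations on different blocks commute, and this takes the place of the missing abelian group. Their approximate common eigenvectors supply its characters.

\begin{proof}
Distribute the positions independently and uniformly among blocks $A_1,\dots,A_{2\ell}$. The two parts are the union of the first $\ell$ blocks and the union of the last $\ell$ blocks. For a given $j$, let $D$ be a $p$-random subset of the part opposite to $A_j$. Conditioned on $A_j\cup D$, the set $D$ is a $q$-random subset of it, with $q=p\ell/(p\ell+1)$. Lemma~\ref{lem:convex} gives $\E\,I(M_{A_j\cup D};X_D)\le p\ell k$. Summing over $j$, we can fix the blocks so that
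\begin{equation}\label{eq:info}
\E_D\,I(M_{A_j\cup D};X_D)\le2p\ell^2k=2\eta^4\qquad\text{for all }j\in[2\ell].
\end{equation}
By symmetry it suffices to treat $W=A_{\ell+1}\cup\dots\cup A_{2\ell}$.

A \emph{move} is a triple $g=(D,x,x')$, where $D$ is a $p$-random subset of $W$ and $x,x'$ are independent samples of $X_D$. For a random vector $Z$, write $\rms{Z}=(\E\|Z\|^2)^{1/2}$. Put $\psi^0=F^{A_\ell}$ and $\alpha=7\eta^2$. Note that $\rho_{A_\ell}(\psi^0)$ has rank at most $e^k$.

\paragraph{Imitating a move}
For each $j\in[\ell]$ we construct operators $\tau^j_g$ on $L^2(X_{A_j})$, of norm at most $1$, such that $(\tau^j_{(D,x,x')})^*=\tau^j_{(D,x',x)}$ and
\begin{equation}\label{eq:imitate}
\rms{\tau^j_g\psi_{x'}-\psi_x}\le\alpha
\end{equation}
for $\psi=\psi^0$. This is an explicit form of the local transition argument of \cite{kntz}.

Let $E=A_j\cup D$, and let $\pi_x$ be the law of $M_E(x,X_{A_j})$. For each message $c$ with $\pi_x(c)>0$, let $e_{x,c}\in L^2(X_{A_j})$ be the normalized indicator of the event $M_E(x,X_{A_j})=c$. These vectors are orthonormal, and
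\[
F^E_x=\sum_c\sqrt{\pi_x(c)}\;e_{x,c}\otimes G_c,
\]
where the unit vectors $G_c$ do not depend on $x$. Let $J_x$ send each $e_{x,c}$ to the $c$-th standard basis vector, and let it vanish on the orthogonal complement of these vectors. Put $\tau^j_g=J_x^*J_{x'}$. Since $J_x^*J_xF_x^E=F_x^E$,
\[
\|\tau^j_gF^E_{x'}-F^E_x\|\le\|J_{x'}F^E_{x'}-J_xF^E_x\|=\|\sqrt{\pi_{x'}}-\sqrt{\pi_x}\|_2.
\]
Compare both laws with the law of $M_E$. By (F3) and \eqref{eq:info}, the right side has root mean square at most $2\sqrt2\,\eta^2$. Since $\|\psi^0-F^E\|\le2\eta^2$, we get \eqref{eq:imitate}.

\paragraph{Changing the content of $D$}
Let $\psi$ be a random unit vector, independent of $g$, that satisfies \eqref{eq:imitate} for $j=\ell-1$. Let $O$ be an operator of norm at most $2$ that may depend on $\psi$ and $g$, and that acts only on blocks $A_j$ with $j\in[\ell]\setminus\{\ell-1\}$. Then
\begin{equation}\label{eq:context}
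\bigl|\,\rms{O\psi}-\rms{O\psi_{x'}}\,\bigr|\le2\alpha.
\end{equation}
Indeed, let $x''$ be a third independent sample of $X_D$, so that $\rms{O\psi}=\rms{O\psi_{x''}}$. The operator $O$ commutes with the contraction $\tau=\tau^{\ell-1}_{(D,x'',x')}$. Hence
\[
\rms{O\psi_{x''}}\le\rms{O\tau\psi_{x'}}+2\alpha\le\rms{O\psi_{x'}}+2\alpha.
\]
The opposite inequality follows in the same way from $\tau^*$.

Take $O=\tau_g^j-\tau_g^\ell$ with $j\le\ell-2$. By \eqref{eq:imitate} and \eqref{eq:context}, we have $\rms{O\psi^0}\le4\alpha$. The same holds for $O^*$, because $x$ and $x'$ are exchangeable. Let $\zeta$ be uniform in $\{1,\sqrt{-1}\}$, and define the Hermitian contractions $B^j=(\zeta\tau^j_g+(\zeta\tau^j_g)^*)/2$. Then
\begin{equation}\label{eq:agree}
\rms{(B^j-B^\ell)\psi^0}\le4\alpha\qquad(j\le\ell-2).
\end{equation}

\paragraph{Producing an approximate eigenvector}
We perform a sequence of measurements and use entropy as a potential, in the spirit of \cite{bh}. For $j=1,\dots,\ell-2$, draw a fresh pair $(g,\zeta)$ and put $K_b=((I+bB^j)/2)^{1/2}$ for $b=\pm1$. Choose $b$ with probability $\|K_b\psi^{j-1}\|^2$, and let $\psi^j=K_b\psi^{j-1}/\|K_b\psi^{j-1}\|$.

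Since $K_1^2+K_{-1}^2=I$, every fixed linear map $O$ that does not act on $A_1,\dots,A_j$ satisfies
\begin{equation}\label{eq:preserve}
\E\|O\psi^j\|^2=\|O\psi^0\|^2.
\end{equation}
In particular, \eqref{eq:imitate} and \eqref{eq:agree} remain true for a fresh move on the blocks that have not yet been used.

Consider step $j$, and fix $\psi=\psi^{j-1}$, $g$ and $\zeta$. Let $\rho$ and $\rho_b$ be the reduced density matrices on $A_\ell$ before and after the step, so that $\rho=\E_b\rho_b$. Put $\xi=(B^\ell-\langle\psi,B^\ell\psi\rangle)\psi$, a vector of norm at most $1$. Since $K_1^2-K_{-1}^2=B^j$,
\[
\langle B^j\psi,\xi\rangle=\E_b\bigl[b\,\tr(B^\ell(\rho_b-\rho))\bigr].
\]
Consequently,
\[
\|\xi\|^2=\langle B^\ell\psi,\xi\rangle\le\E_b\|\rho_b-\rho\|_1+\|(B^\ell-B^j)\psi\|.
\]
The entropy on $A_\ell$ is at most $k$ initially and is never negative. So at some step $j$ its expected decrease is at most $k/(\ell-2)\le\eta^4$. For this $j$, (F6) and \eqref{eq:agree} give $\E\|\xi\|^2\le\sqrt2\,\eta^2+4\alpha$.

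From now on, $\psi$ denotes the random vector $\psi^{j-1}$ for this $j$, and $g$ is an independent move. The two values of $\zeta$ give the real part and, up to sign, the imaginary part of $\tau_g^\ell$. So, with $\omega_g=\langle\psi,\tau^\ell_g\psi\rangle$, we have $\rms{(\tau_g^\ell-\omega_g)\psi}=O(\eta)$. By \eqref{eq:context} and \eqref{eq:imitate},
\begin{equation}\label{eq:eigen}
\rms{\psi_x-\omega_g\psi_{x'}}=O(\eta).
\end{equation}

\paragraph{Extracting a character}
For fixed $\psi$, $D$ and $x'$, the function whose $x$-slice is $\omega_{(D,x,x')}\psi_{x'}$ has rank at most one across $D$. So \eqref{eq:eigen} implies $\E[1-\tr\rho_D(\psi)^2]=O(\eta^2)$. Apply Lemma~\ref{lem:product} to each value of $\psi$. We obtain functions $\varphi_i$, depending on $\psi$ but not on $D$, such that
\[
\rms{\psi_x-\varphi_D(x)w}=O(\eta),\qquad\varphi_D(x)=\prod_{i\in D}\varphi_i(x_i),
\]
where the vector $w$ depends only on $\psi$ and $D$.

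Next, the norms $\|\psi_x\|$ are close to $1$. Since $\tau_g^\ell$ is a contraction, \eqref{eq:imitate} gives $\E(\|\psi_x\|-\|\psi_{x'}\|)_+^2\le\alpha^2$. For fixed $\psi$ and $D$, put $y=\E_x\|\psi_x\|\le1$. Then
\[
\E_x(\|\psi_x\|-1)^2=2(1-y)\le2(1-y^2)=2\,\E_{x,x'}(\|\psi_x\|-\|\psi_{x'}\|)_+^2.
\]

Write $\varphi_i=|\varphi_i|\chi_i$ with $|\chi_i|=1$, and $w=\|w\|\hat w$ with $\|\hat w\|=1$. Put $\chi_D(x)=\prod_{i\in D}\chi_i(x_i)$. Then
\[
\|\varphi_D(x)w-\chi_D(x)\hat w\|=\bigl|\,\|\varphi_D(x)w\|-1\bigr|\le\|\varphi_D(x)w-\psi_x\|+\bigl|\,\|\psi_x\|-1\bigr|.
\]
It follows that $\rms{\psi_x-\chi_D(x)\hat w}=O(\eta)$.

For fixed $D$, define
\[
\Delta(x,x')=\bigl(\E_\psi|\chi_D(x)-\chi_D(x')|^2\bigr)^{1/2},\qquad
e(x)=\bigl(\E_\psi\|\psi_x-\chi_D(x)\hat w\|^2\bigr)^{1/2}+\|\psi_x^0-F_x^D\|.
\]
Then $\E_{D,x}\,e(x)^2=O(\eta^2)$. By \eqref{eq:preserve}, we have $\|\psi^0_x-\psi^0_{x'}\|^2=\E_\psi\|\psi_x-\psi_{x'}\|^2$. The triangle inequality now gives, for all $x$ and $x'$,
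\begin{equation}\label{eq:metric}
\bigl|\,\|F^D_x-F^D_{x'}\|-\Delta(x,x')\bigr|\le e(x)+e(x').
\end{equation}

\paragraph{Keeping only $r_0$ characters}
As in the method of random features \cite{rr}, draw independent copies $\chi^1,\dots,\chi^{r_0}$ of $\chi$. Put $z(x)=r_0^{-1/2}(\chi^1_D(x),\dots,\chi_D^{r_0}(x))$, so that $\E\|z(x)-z(x')\|^2=\Delta(x,x')^2$.

In each class of words with the same message $M_D$, choose a representative that minimizes $e$. Let $c(x)$ be the representative of $x$. Then $F^D_{c(x)}=F_x^D$, and \eqref{eq:metric} gives $\Delta(x,c(x))\le2e(x)$.

Let $\Gamma_D$ be the largest value of $\bigl|\,\|z(c)-z(c')\|-\Delta(c,c')\bigr|$ over pairs of representatives. There are at most $e^{2k}$ such pairs. Hoeffding's inequality and a union bound, together with $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, give $\E\,\Gamma_D^2=O(\sqrt{k/r_0})=O(\eta^2)$.

Suppose that we know a vector $\tilde z$ with $\|\tilde z-z(x)\|\le4\pi\eta$. Let $\hat c$ be a representative that minimizes $\|\tilde z-z(\hat c)\|+e(\hat c)$, and let $c=c(x)$. By \eqref{eq:metric},
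\begin{align*}
\|F^D_{\hat c}-F^D_x\|&\le\Gamma_D+\bigl(\|\tilde z-z(\hat c)\|+e(\hat c)\bigr)+\bigl(\|\tilde z-z(c)\|+e(c)\bigr)\\
&\le\Gamma_D+8\pi\eta+2\|z(x)-z(c)\|+2e(x).
\end{align*}
The last expression has mean square $O(\eta^2)$. We fix $\chi^1,\dots,\chi^{r_0}$ so that this remains true on average over $D$ and $x$.

Finally, write $\chi_i^t=\exp(2\pi\sqrt{-1}\,\theta_i^t)$ with $\theta_i^t\in[0,1)$, and let the $t$-th coordinate of $s_i$ be $\lfloor Q_0n\theta_i^t\rfloor$. Given $X_{\bar D}$ and $u$, we know
\[
u'=u+\sum_{i\in W\setminus D}s_i(X_i)\bmod Q_0n.
\]
This shift is independent of $(X,U)$, and $S$ is a function of $(X_D,u')$. As in \eqref{eq:round}, the number $(nS_t-u_t')/(Q_0n)$ is within $2/Q_0\le2\eta$ of $\sum_{i\in D}\theta_i^t(X_i)$ modulo $1$. This provides a vector $\tilde z$ as above, and hence a representative $\hat c$ that depends only on $(X_D,u')$.

We estimate $F$ by $F^D(\hat c,X_{\bar D},U)$. Since $(X_{\bar D},U)$ is independent of $(X_D,u')$, the mean square distance of this estimate from $F^D$ is $\E\|F_{\hat c}^D-F^D_x\|^2=O(\eta^2)$. As $\|F-F^D\|\le\eta^2$, the proposition follows.
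\end{proof}

\section{Additivity -- Sketching what survives an erasure}\label{sec:lin}

Proposition~\ref{prop:repair} still lets the decoder read almost the whole input. We now replace this access by a sketch. For $V$ and $Y$ as in Lemma~\ref{lem:convex} and for $R\subseteq W$, define the vector-valued function
\[
\Psi^R(X_R,Y)=\Bigl(\sqrt{\Pr[V=o\mid X_R,Y]}\Bigr)_{o\in\mathcal V},
\]
where $\mathcal V$ is the range of $V$. We show that $\Psi^R$ is almost additive on each of many random blocks. The argument combines conditioning on a random subset \cite{rt,austin} with the square-root embedding familiar from communication complexity \cite{bjks}.

\begin{proposition}\label{prop:linear}
Let $Y$ be independent of $X_W$, and let $V=V(X_W,Y)$ take values in a set $\mathcal V$ of size at most $e^\kappa$. Let $\kappa,\kappa'\ge1$ and $0<p,\eta\le1/2$, and put
\[
s=\lceil\kappa^2/(p\eta^2)\rceil,\qquad m=\lceil2s/p\rceil.
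\]
Suppose that for each $A\subseteq W$ there is a $\mathcal V$-valued function $V^A(X_W,Y)$ that depends on $X_A$ only through a message with at most $e^{\kappa'}$ values and satisfies $\Pr[V\ne V^A]\le\eta^2/m$.

Then, for some $p'\le p$, there is a distribution on pairs $(D,S')$ such that $D$ is a $p'$-random subset of $W$, the sketch $S'$ has size $O(m\kappa')$ and reads only $R=W\setminus D$, and
\[
\E_{D,S'}\bigl\|\Psi^R-\E[\Psi^R\mid S',Y]\bigr\|^2=O(\eta^2).
\]
\end{proposition}

\begin{proof}
Distribute $W$ independently and uniformly among blocks $A_1,\dots,A_m$. We will take $R=A_1\cup\dots\cup A_t$ for some $t$ with $m-2s<t\le m-s$. Then $D$ is $p'$-random with $p'=1-t/m\le p$.

\paragraph{Choosing $t$}
Write $A=A_t$, $B=A_1\cup\dots\cup A_{t-1}$ and $Z=(V,X_B,Y)$. Let $\mathrm{TC}$ be the divergence of the law of $X_A$ given $Z$ from the product of its marginals, averaged over $Z$. By independence of the inputs,
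\[
\mathrm{TC}=I(V;X_A\mid X_B,Y)-\sum_{i\in A}I(V;X_i\mid X_B,Y).
\]
Given $B$, the set $A$ is a $\frac1{m-t+1}$-random subset of $W\setminus B$. So Lemma~\ref{lem:convex} gives
\[
\E\,\mathrm{TC}=h\bigl(\tfrac tm\bigr)-h\bigl(\tfrac{t-1}m\bigr)-\tfrac1mh'\bigl(\tfrac{t-1}m\bigr)\le\tfrac1m\Bigl(h'\bigl(\tfrac tm\bigr)-h'\bigl(\tfrac{t-1}m\bigr)\Bigr).
\]
The sum of the right side over the $s$ allowed values of $t$ is at most $h'(1-s/m)/m$. By convexity, this is at most $\kappa/s$. Fix $t$ with $\E\,\mathrm{TC}\le\kappa/s^2$, and write $\Psi=\Psi^R$.

\paragraph{Additivity on one block}
For $x\in\Sigma^A$, the slice $\Psi_x$ lies in the Euclidean space $L^2(X_B,Y;\R^{\mathcal V})$. Let $z=(o,b,y)$ be a value of $Z$. By Bayes' rule, the corresponding entry of $\Psi_x$ is
\begin{equation}\label{eq:bayes}
\sqrt{\Pr[o\mid b,y]}\cdot\sqrt{\Pr[X_A=x\mid z]/\Pr[X_A=x]}.
\end{equation}
For $i\in W\setminus B$, put $\phi_{z,i}(\sigma)=\sqrt{\Pr[X_i=\sigma\mid z]/\mu_i(\sigma)}$. This function has norm $1$ under $\mu_i$. Let $w_{z,i}$ be its variance.

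Define $\Lambda_x$ by replacing the second factor of \eqref{eq:bayes} with the part of $\prod_{i\in A}\phi_{z,i}(x_i)$ of Efron--Stein degree at most $1$. The map $x\mapsto\Lambda_x$ is a sum of vector-valued functions of single coordinates. Passing to the product costs at most $\mathrm{TC}$ in squared norm, by (F3). The discarded part of the product has squared norm
\[
\sum_{I\subseteq A,\ |I|\ge2}\ \prod_{i\in I}w_{z,i}\prod_{i\in A\setminus I}(1-w_{z,i})\le\sum_{\{i,j\}\subseteq A,\ i\ne j}w_{z,i}w_{z,j}.
\]
By (F3) and the superadditivity of divergence from a product measure,
\[
\sum_{i\in W\setminus B}w_{z,i}\le\sum_{i\in W\setminus B}\KL\bigl(\mathrm{law}(X_i\mid z)\,\|\,\mu_i\bigr)\le\KL\bigl(\mathrm{law}(X_{W\setminus B}\mid z)\,\|\,\mu_{W\setminus B}\bigr)=\ln\frac1{\Pr[o\mid b,y]}.
\]
The equality holds because $V$ is a function of $(X_W,Y)$. For random $z$, the last quantity exceeds $\kappa+a$ with probability at most $e^{-a}$. So its second moment is at most $\kappa^2+2\kappa+2\le5\kappa^2$.

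The numbers $w_{z,i}$ do not depend on $A$, and given $B$, each pair of positions belongs to $A$ with probability at most $1/s^2$. Averaging over the blocks and over $x$, we get
\begin{equation}\label{eq:additive}
\E\|\Psi_x-\Lambda_x\|^2\le\frac{2\kappa}{s^2}+\frac{5\kappa^2}{s^2}=O(\eta^2/m).
\end{equation}
The last step uses $m\le3s/p$ and $s\ge\kappa^2/(p\eta^2)$.

\paragraph{Sketching one block}
Fix the blocks. Define $\Psi'$ in the same way as $\Psi$, with $V^A$ in place of $V$. By (F3), we have $\|\Psi-\Psi'\|^2\le2\eta^2/m$. The slices $\Psi'_x$ form a set $\mathcal C$ of at most $e^{\kappa'}$ unit vectors. By (F5) and Markov's inequality, there is a linear map $G$ into $\R^{r_1}$, with $r_1=O(\kappa')$, that preserves distances in $\mathcal C$ within a factor $2$ and satisfies
\[
\E_x\|G(\Lambda_x-\Psi_x')\|^2\le4\,\E_x\|\Lambda_x-\Psi_x'\|^2.
\]

Give the torus $(\R/\Z)^{r_1}$ its Euclidean metric. By \eqref{eq:round}, there are $r_1$ counters of resolution $mr_1$, reading only $A$, that determine $G\Lambda_x/8$ in this torus up to distance $2/m$. Let $\hat c\in\mathcal C$ be such that $G\hat c/8$ is nearest to this estimate.

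For $c,c'\in\mathcal C$, the vector $G(c-c')/8$ has norm at most $1/2$, so its length is the same in the torus. The triangle inequality in the torus gives
\[
\tfrac1{16}\|\hat c-\Psi_x'\|\le\tfrac18\|G(\hat c-\Psi_x')\|\le2\Bigl(\tfrac18\|G(\Lambda_x-\Psi_x')\|+\tfrac2m\Bigr).
\]
Let $P_t$ be the conditional expectation that replaces $X_{A_t}$ by these counters and keeps all other variables. The last three displays show that $\E\|\Psi-P_t\Psi\|^2=O(\eta^2/m)$.

\paragraph{Combining the blocks}
The blocks $A_1,\dots,A_t$ are exchangeable, and $\Psi$ depends only on their union. So for every $j\le t$ we obtain counters on $A_j$ and a projection $P_j$ with the same bound. These projections act on different tensor factors. Their product is $\E[\,\cdot\mid S',Y]$, where $S'$ consists of all the counters. The proposition follows from (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
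Let $W$ be one of the two parts in Proposition~\ref{prop:repair}, and let $S$ be given by \eqref{eq:S}. We apply Proposition~\ref{prop:linear}, with the same $p$ and $\eta$, to
\[
V=(F,S),\qquad Y=(X_{\bar W},U,u),\qquad\kappa=\ln(2Q_0^{r_0}).
\]

To check its hypothesis, put $\gamma=\eta^2/(2mr_0)$. The message for $A\subseteq W$ consists of $M_A(X_A)$ and of the $r_0$ coordinates of $\sum_{i\in A}s_i(X_i)\bmod Q_0n$, each rounded down to a multiple of $\lceil\gamma n\rceil$. So we may take $\kappa'=k+r_0\ln(Q_0/\gamma+1)$. Let $V^A$ consist of $F^A$ and of the value of \eqref{eq:S} computed from the rounded sums.

Rounding changes each coordinate by less than $\gamma n$. Since $u$ is uniform, it changes $S$ with probability at most $r_0\gamma$. Hence $\Pr[V\ne V^A]\le\delta^2/4+\eta^2/(2m)$. The numbers $1/p$, $r_0$, $Q_0$, $\kappa$, $m$ and $\kappa'$ are all bounded by a fixed polynomial in $k/\eta$. So, if $C$ is large enough, we have $\delta\le\eta^2$ and $\Pr[V\ne V^A]\le\eta^2/m$.

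Take $(D,S')$ from Proposition~\ref{prop:linear}, and write $\Psi=\Psi^R$ and $\tilde\Psi=\E[\Psi\mid S',Y]$. For each possible value $c$ of $S$, let $b(c)\in\{-1,1\}$ maximize the entry $\tilde\Psi(b,c)$. We guess that $F=b(S)$. Given $(X_R,Y)$, this guess fails with probability $\sum_c\Psi(-b(c),c)^2$. By the choice of $b(c)$,
\[
\Psi(-b(c),c)\le\min_b\Psi(b,c)+\sum_b|\Psi(b,c)-\tilde\Psi(b,c)|.
\]
The probability of failure is therefore at most
\[
3\,\E\sum_c\min_b\Psi(b,c)^2+3\|\Psi-\tilde\Psi\|^2.
\]
The expectation in the first term is the least possible error in guessing $F$ from $(S,X_R,Y)$. It is at most $\|F-\E[F\mid S,X_R,Y]\|^2$, a quantity that can only decrease when $D$ shrinks. Since $p'\le p$, the two propositions show that both terms are $O(\eta^2)$ on average.

Fix $D$, $S'$ and $u$ so that the probability of failure is $O(\eta^2)$. Now $S^W=(S,S')$ is a sketch of $X_W$ of size $(k/\eta)^{O(1)}$, and
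\[
\bigl\|F-\E[F\mid S^W,X_{\bar W},U]\bigr\|^2=O(\eta^2).
\]
The same holds for the other part. The two conditional expectations act on different tensor factors, and their product is $\E[\,\cdot\mid S^W,S^{\bar W},U]$. The theorem follows from (F4).
\end{proof}

\section{Separating the average case from the worst case}\label{sec:tight}

Theorem~\ref{thm:main} allows error, restricts the distribution, and uses a large MLP. None of these features can be removed.

\begin{theorem}\label{thm:tight}
Let $t\le n$ be a sufficiently large even number.
\begin{enumerate}
\item[(a)] There is $f\colon\{0,1\}^n\to\{0,1\}$ with $\spvc(f)\le t$ such that every one-layer Transformer with error at most $1/4$ on uniform inputs has $\max\{d,H,N\}=2^{\Omega(t)}$.
\item[(b)] There are $f\colon\{0,1\}^n\to\{0,1\}$ with $\spvc(f)\le2$ and a distribution under which error at most $1/4$ forces the same bound. For this $f$, error at most $2^{-t/2-2}$ on uniform inputs also forces it.
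\end{enumerate}
\end{theorem}
\begin{proof}
Both functions depend only on the first $t$ bits. Ignored positions do not affect split VC dimension. They will be uniform and independent of the first $t$ bits, so we can fix them without increasing the error of a given Transformer.

After this, a Transformer with $d,H,N\le s$ is described by $(ts)^{O(1)}$ real parameters, if we treat the possible summands in \eqref{eq:head} as free parameters. Any MLP with at most $s$ neurons is a special case of the network in which every neuron reads the inputs and all earlier neurons. By (F2) and Sauer's lemma, these Transformers compute at most $2^{(ts)^{O(1)}}$ functions on $\{0,1\}^t$.

Let $Z\subseteq\{0,1\}^t$ have size at least $2^{t/2}$, and let $f$ be the indicator of a uniformly random subset of $Z$. A fixed function agrees with $f$ on at least three quarters of $Z$ with probability at most $e^{-|Z|/8}$. So, for some $f$, error at most $1/4$ under the uniform distribution on $Z$ requires $s=2^{\Omega(t)}$.

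For (a), take $Z=\{0,1\}^t$. Each split yields at most $2^t$ functions, so $\spvc(f)\le t$.

For (b), take the classical Sidon set $Z=\{(a,a^3):a\in\mathbb F_{2^{t/2}}\}$. No four distinct elements of $Z$ sum to zero. Indeed, $a+b=a'+b'\ne0$ and $a^3+b^3=a'^3+b'^3$ imply $ab=a'b'$, and so $\{a,b\}=\{a',b'\}$. If some split shattered three points, the patterns $111$ and $110$ would give four distinct words $(x,y),(x,y'),(x',y),(x',y')$ in $Z$. Their sum is zero, which is impossible. Hence $\spvc(f)\le2$. The last claim holds because $Z$ has measure $2^{-t/2}$.
\end{proof}

Suppose that $v$ and $\log_2(1/\varepsilon)$ both lie between $2$ and $n$. On uniform bits, the largest capacity needed for a function of split VC dimension at most $v$ then lies between $\Omega(v+\log(1/\varepsilon))$ and $(v+\log(1/\varepsilon))^{O(1)}+O(\log n)$.

\section{Future directions and limitations}\label{sec:future}

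Our results concern expressivity. The positional encoding that we construct depends on $f$ and $\mu$, and it depends jointly on the position and the symbol. We do not show how to learn it. The exponents are also large: for constant error, the proof gives embedding dimension $v^9$ up to logarithmic factors, and we do not know the optimal exponent. For exponentially small error our bound is polynomial in $1/\lambda$, and it is open whether this dependence is needed for large alphabets.

Like the main theorem of \cite{source}, our characterization concerns an output read in an auxiliary token. If the output token carries part of the input, one layer can already compute functions of split VC dimension $\Omega(n)$ \cite{dooley}, so a different invariant is needed there. It would be interesting to find it, and to find analogous invariants for Strassen attention and for deeper models.

\end{document}
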